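# DUAL CHARACTERIZATIONS OF RELATIVE CONTINUITY: A PROOF BY BISECTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A short proof is given of two theorems of Benoist and Daniilidis on proper lower semicontinuous convex functions on a Banach space. Continuity relative to the domain of the subdifferential is equivalent to σ-cyclic monotonicity of the subdifferential, and continuity relative to the domain of the function is equivalent to strong cyclic monotonicity. Both equivalences are obtained at each point of the respective domain. Rockafellar's integration theorem and its localization are replaced by the parallelogram identity, and the only result quoted is the Brøndsted–Rockafellar theorem.

## 1 Introduction

Let $f$ be a proper lower semicontinuous (lsc) convex function on a Banach space $X$. The restrictions of $f$ to $\operatorname{dom} f$ and to $\operatorname{dom}\partial f$ can be discontinuous, even when $X=\mathbb R^2$. Daniilidis [4] introduced σ-cyclic monotonicity, a form of cyclic monotonicity along convergent sequences, and conjectured that $\partial f$ has this property exactly when the second restriction is continuous. Benoist and Daniilidis proved the conjecture in a pointwise form [1, Theorem 4], together with a companion result for the first restriction [1, Theorem 8].

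The difficulty in both results is to join two points of $\operatorname{dom}\partial f$ by a finite chain that stays near them and whose sum $\sum\langle x_i^*,x_{i+1}-x_i\rangle$, with $x_i^*\in\partial f(x_i)$, almost equals the increment of $f$. In [1] such chains come from Rockafellar's integration theorem [10], which says that $\partial f$ determines $f$ up to a constant. That theorem is applied to the sum of $f$ and an indicator function, and the indicator is then removed by the subdifferential sum rule. We know of no other proof of the results of [1], although the integration theorem has been reproved several times (see [5], [6], [7], [8]). The work closest in spirit to ours is that of Ivanov and Zlateva [5], where chains are built with the Brøndsted–Rockafellar theorem and their sums are treated like Riemann sums of a monotone function.

Here the chains come from one observation. Inserting an approximate midpoint in every link of a chain halves the gap between its upper and lower sums, up to an arbitrarily small error. The infimum $e$ of the gaps therefore satisfies $e\le e/2$, and so it is zero. The argument runs inside any open convex set, so no localization step is needed. It does not call on the integration theorem, the maximal monotonicity of $\partial f$ or the sum rule. Its only input is the approximation of a single point by the Brøndsted–Rockafellar theorem, which [1] also uses.

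The simplification lies in this halving argument, which we have not seen elsewhere (we were not able to compare it with the full texts of [5], [7] and [8]). The two easy implications, and the device of placing chains end to end with summable errors, are taken from [1].

Section 2 contains the notation and the approximation lemma. The chains are constructed in Section 3, and the two characterizations are deduced in Section 4.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lsc and convex. We write $B(x,\delta)$ for the closed ball with centre $x$ and radius $\delta$, and $\operatorname{dom} f$ for the convex set on which $f$ is finite. The domain $\operatorname{dom}T$ of an operator $T:X\rightrightarrows X^*$ consists of the points where $T(x)\neq\emptyset$. The graph of $\partial f$ is

$$G:=\{(x,x^*)\in \operatorname{dom} f\times X^*:\ f(y)\ge f(x)+\langle x^*,y-x\rangle\ \text{ for all } y\in X\}.$$

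Thus, for $(x,x^*)$ and $(y,y^*)$ in $G$,

$$\langle x^*,y-x\rangle\ \le\ f(y)-f(x)\ \le\ \langle y^*,y-x\rangle. \tag{1}$$

We use the Brøndsted–Rockafellar theorem in the following form.

**Theorem 1** ([3]; see also [9, Theorem 3.17]) *Let $c\in\operatorname{dom} f$ and $\eta>0$. There is $p^*\in X^*$ such that, for every $r>0$, some $(x,x^*)\in G$ satisfies*

$$\|x-c\|\le r\quad\text{and}\quad\|x^*-p^*\|\le \eta/r.$$

The usual statement says that any $\eta$-subgradient of $f$ at $c$ can serve as $p^*$, that is, any $p^*$ with $f\ge f(c)+\langle p^*,\cdot-c\rangle-\eta$. Such a functional exists by separation of $(c,f(c)-\eta)$ from the epigraph of $f$.

The next consequence is known (compare Borwein [2]).

**Lemma 2** *Let $c\in\operatorname{dom} f$, $c^*\in X^*$ and $\varepsilon>0$. There is $(x,x^*)\in G$ with*

$$\|x-c\|<\varepsilon\quad\text{and}\quad\langle x^*-c^*,x-c\rangle<\varepsilon.$$

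**Proof.** Apply Theorem 1 with $\eta=\varepsilon/2$. The pair corresponding to $r$ satisfies $\|x-c\|\le r$ and

$$\langle x^*-c^*,x-c\rangle\le \varepsilon/2+r\|p^*-c^*\|.$$

Since $p^*$ does not depend on $r$, any sufficiently small $r$ will do. $\square$

For $c^*=0$, the lemma and (1) give $f(x)<f(c)+\varepsilon$. As $f$ is lsc, we recover the familiar density property:

$$\text{each } c\in\operatorname{dom} f \text{ is the limit of points } c_k\in\operatorname{dom}\partial f \text{ with } f(c_k)\to f(c). \tag{2}$$

## 3 Bisection of chains

For $z=(x,x^*)\in X\times X^*$ put $q(z):=\langle x^*,x\rangle$, and say that $z$ lies *over* a set $U\subseteq X$ if $x\in U$. Being a quadratic form, $q$ satisfies the parallelogram identity $q(h+d)+q(h-d)=2q(h)+2q(d)$. With $h=\frac{v-u}{2}$ and $d=w-\frac{u+v}{2}$, this reads

$$q(w-u)+q(v-w)=\tfrac12\,q(v-u)+2\,q\!\left(w-\tfrac{u+v}{2}\right) \tag{3}$$

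for all $u,v,w\in X\times X^*$.

A *chain* from $z_0$ to $z_n$ is a finite sequence $C=(z_0,\dots,z_n)$, $n\ge1$, of elements $z_i=(x_i,x_i^*)$ of $G$. It lies over $U$ if all its terms do. Its *gap* is

$$E(C):=\sum_{i=0}^{n-1}q(z_{i+1}-z_i).$$

Summing (1) along the chain gives

$$0\ \le\ f(x_n)-f(x_0)-\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle\ \le\ E(C). \tag{4}$$

**Proposition 3** *Let $U\subseteq X$ be open and convex, and let $a,b\in G$ lie over $U$. Then there are chains from $a$ to $b$ over $U$ with arbitrarily small gap.*

**Proof.** Let $e$ be the infimum of the gaps of all chains from $a$ to $b$ over $U$. Since $(a,b)$ is such a chain, $0\le e<+\infty$.

Take any such chain $C=(z_0,\dots,z_n)$ and any $\varepsilon>0$. Each midpoint $m_i:=(z_i+z_{i+1})/2$ lies over the convex set $U\cap\operatorname{dom} f$. As $U$ is open, Lemma 2 provides $w_i\in G$ over $U$ with $q(w_i-m_i)<\varepsilon$. By (3),

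$$e\ \le\ E(z_0,w_0,z_1,\dots,w_{n-1},z_n)\ \le\ \tfrac12E(C)+2n\varepsilon.$$

Letting $\varepsilon\to0$ and then taking the infimum over $C$, we get $e\le e/2$. Hence $e=0$. $\square$

We pass to infinite sequences by placing chains end to end, as in [1].

**Corollary 4** *Let $\{u_j\}_{j\ge0}$ be a sequence in $\operatorname{dom}\partial f$ converging to $\bar x\in X$, and let $\varepsilon>0$. There is a sequence $\{(y_i,y_i^*)\}_{i\ge0}$ in $G$ with $y_0=u_0$, $y_i\to\bar x$ and*

$$\limsup_{j\to\infty}f(u_j)\ \le\ f(u_0)+\varepsilon+\limsup_{n\to\infty}\sum_{i=0}^{n}\langle y_i^*,y_{i+1}-y_i\rangle. \tag{5}$$

**Proof.** Choose $u_j^*\in\partial f(u_j)$, and open balls $U_j$ centred at $\bar x$, with radii tending to $0$, such that $u_j,u_{j+1}\in U_j$. By Proposition 3, join $(u_j,u_j^*)$ to $(u_{j+1},u_{j+1}^*)$ by a chain over $U_j$ of gap less than $2^{-j-1}\varepsilon$. List these chains one after another, writing each shared endpoint once, to obtain $\{(y_i,y_i^*)\}_{i\geq 0}$.

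Each chain is finite and the radii tend to $0$, so $y_i\to\bar x$. For $j\ge1$, the first $j$ chains form a single chain of gap less than $\varepsilon$. It ends at $y_{n_j}=u_j$ for some $n_j\ge j$, and (4) gives

$$f(u_j)\le f(u_0)+\varepsilon+\sum_{i=0}^{n_j-1}\langle y_i^*,y_{i+1}-y_i\rangle.$$

Letting $j\to\infty$ yields (5). $\square$

## 4 Main results

We now prove the two theorems of [1]. Since $f$ is lsc, its restriction to a set $S\subseteq\operatorname{dom} f$ is continuous at $x_0\in S$ as soon as $\limsup_j f(u_j)\le f(x_0)$ for every sequence $u_j\to x_0$ in $S$.

### 4.1 Relative continuity on $\operatorname{dom}\partial f$

**Definition 5** ([4], [1]) An operator $T:X\rightrightarrows X^*$ is *σ-cyclically monotone at* $x_0\in X$ if every sequence $\{(x_i,x_i^*)\}_{i\ge0}$ in its graph that starts over $x_0$ and has $x_i\to x_0$ satisfies

$$\limsup_{n\to\infty}\sum_{i=0}^{n}\langle x_i^*,x_{i+1}-x_i\rangle\le0. \tag{6}$$

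The condition is vacuous when $x_0\notin\operatorname{dom}T$.

**Theorem 6** ([1, Theorem 4]) *For $x_0\in\operatorname{dom}\partial f$, these two conditions are equivalent:*

*(i) $f|_{\operatorname{dom}\partial f}$ is continuous at $x_0$;*

*(ii) $\partial f$ is σ-cyclically monotone at $x_0$.*

**Proof.** (i) implies (ii). By (4), the sum in (6) is at most $f(x_{n+1})-f(x_0)$, which tends to $0$.

(ii) implies (i). Let $\{u_j\}_{j\ge1}$ converge to $x_0$ in $\operatorname{dom}\partial f$, and let $\varepsilon>0$. Apply Corollary 4 with $u_0=\bar x=x_0$. By (ii), the last term of (5) is at most $0$. Hence $\limsup_j f(u_j)\le f(x_0)+\varepsilon$, and $\varepsilon$ is arbitrary. $\square$

### 4.2 Relative continuity on $\operatorname{dom} f$

**Definition 7** ([1]) An operator $T:X\rightrightarrows X^*$ is *strongly cyclically monotone at* $x_0\in X$ if to each $\varepsilon>0$ there corresponds $\delta>0$ such that every sequence $\{(x_i,x_i^*)\}_{i\ge1}$ in its graph with $x_1\in B(x_0,\delta)$ and $x_i\to x_0$ satisfies

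$$\limsup_{n\to\infty}\sum_{i=1}^{n}\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon. \tag{7}$$

**Theorem 8** ([1, Theorem 8]) *For $x_0\in\operatorname{dom} f$, these two conditions are equivalent:*

*(i) $f|_{\operatorname{dom} f}$ is continuous at $x_0$;*

*(ii) $\partial f$ is strongly cyclically monotone at $x_0$.*

**Proof.** (i) implies (ii). Given $\varepsilon>0$, choose $\delta>0$ with $f\ge f(x_0)-\varepsilon$ on $B(x_0,\delta)$. By (4), the sum in (7) is at most $f(x_{n+1})-f(x_1)$, which tends to $f(x_0)-f(x_1)\le\varepsilon$.

(ii) implies (i). Let $\{v_j\}_{j\ge1}$ converge to $x_0$ in $\operatorname{dom} f$. Fix $\varepsilon>0$ and take $\delta$ from Definition 7. By (2), there are points $u_0,u_1,\dots$ of $\operatorname{dom}\partial f$ such that

$$u_0\in B(x_0,\delta),\qquad f(u_0)\le f(x_0)+\varepsilon,$$

and

$$\|u_j-v_j\|+|f(u_j)-f(v_j)|\le 1/j\quad\text{for } j\ge1.$$

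Apply Corollary 4 with $\bar x=x_0$. The sequence $\{y_i\}$ starts in $B(x_0,\delta)$ and converges to $x_0$. After a shift of the index, (7) shows that the last term of (5) is at most $\varepsilon$. Hence

$$\limsup_{j\to\infty}f(v_j)=\limsup_{j\to\infty}f(u_j)\le f(x_0)+3\varepsilon,$$

and $\varepsilon$ is arbitrary. $\square$

Letting $x_0$ vary in Theorems 6 and 8 gives the global statements [1, Corollaries 5 and 9].

**Corollary 9** *The function $f|_{\operatorname{dom}\partial f}$ is continuous if and only if $\partial f$ is σ-cyclically monotone at every point of $X$. The function $f|_{\operatorname{dom} f}$ is continuous if and only if $\partial f$ is strongly cyclically monotone at every point of $\operatorname{dom} f$.*
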